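# The Classification of Piecewise Linear Relaxation Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed estimation problem seeks the point that is closest to a prior, in a Bregman divergence, within a shrinking polytope around an observation. Its dual is the minimization of a convex loss with a polyhedral penalty. The relaxation path is known to be piecewise linear for the square loss and for the relaxed maximum entropy problem. We determine all smooth objectives, separable or not, and all polytopes for which the path is piecewise linear for every prior and observation. Such a problem splits into independent factors. Apart from explicitly described factors of dimension one or two, each is either a square loss with an arbitrary polytope, or one of four entropies with a polytope of submodular type. In every case the path coincides with that of the quadratic approximation at the prior, so under an $\ell_1$ penalty it can be tracked exactly by the Lasso homotopy. We also treat piecewise smooth objectives, and show that no change of variables produces further examples for weighted $\ell_1$ penalties.

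## 1 Introduction

We are concerned with the solutions of the relaxed problem

$$
\min_{p\in\Omega}\ \phi(p)-\phi(u)-\nabla\phi(u)\cdot(p-u)\qquad\text{s.t.}\quad p-q\in\lambda K . \tag{1}
$$

Here $\phi$ is strictly convex on an open convex set $\Omega\subseteq\mathbb R^d$, the prior $u$ and the observation $q$ lie in $\Omega$, and $K$ is a polytope with the origin in its interior. The map from $\lambda>0$ to the solution $p(\lambda)$ is the *relaxation path*.

Many regularized estimators have this form. If $\psi$ is the convex conjugate of $\phi$, the dual of (1) is

$$
\min_{\alpha}\ \psi(\theta^0+\alpha)-q\cdot\alpha+\lambda J(\alpha),\qquad \theta^0=\nabla\phi(u),\quad J(\alpha)=\max_{x\in K}(-\alpha\cdot x), \tag{2}
$$

and the solutions are related by $p=\nabla\psi(\theta^0+\alpha)$. When $K$ is the cube, $J$ is the $\ell_1$ norm. Problem (2) then includes the Lasso, sparse generalized linear models, and the relaxed maximum entropy models of Dudík et al. (2007). A piecewise linear path can be computed for all $\lambda$ in finitely many exact steps, so it is natural to ask which problems have one.

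Osborne et al. (2000) and Efron et al. (2004) tracked the piecewise linear path of the Lasso, and Hastie et al. (2004) that of the support vector machine. Rosset and Zhu (2007) explained such examples by showing that a piecewise quadratic loss with a piecewise linear penalty has piecewise linear coefficients. For other losses, Park and Hastie (2007) and Zhou and Wu (2014) follow the path numerically. Dubiner et al. (2013) studied an example outside the piecewise quadratic class. For the relative entropy with max-norm constraints, the coefficients $\alpha$ move along curves, yet $p$ is piecewise linear in $\lambda$ (their $1/\nu$). They gave a parallel treatment of the square loss, and left open which other objectives admit one.

We show that these two examples are close to being the only ones. If all paths of a smooth problem are piecewise linear, the problem splits into independent factors of three kinds:

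- the square loss, with any polytope;
- the entropy of the multinomial, Poisson, negative multinomial or negative multinomial–gamma family, with a polytope whose edges are parallel to coordinate axes or their differences;
- factors of dimension one, and an explicit family in dimension two.

Theorem 3 gives the precise list and its converse. We assume neither separability nor a probabilistic origin for $\phi$. Both the entropy and the submodular structure are forced by the shape of the paths.

Two other lines of work are closely related. Veinott (1971) and Fujishige (1980) showed that many separable objectives share their minimizer over a flow or submodular polytope; see also Bach (2013). Their results imply that the relative entropy has piecewise linear paths for submodular polytopes. Kirisits et al. (2019) discuss which sets have this invariance. In statistics, what we call a flat direction corresponds to a *cut* of an exponential family (Barndorff-Nielsen and Koudou, 1995). Bar-Lev et al. (1994) classified the families in which each variance depends only on the corresponding mean. Our Lemma 4 is a version of their analysis for arbitrary convex functions, and our four entropies belong to families in the list of Casalis (1996). Our conclusion also resembles the characterization of least squares and maximum entropy by Csiszár (1991), which rests on different axioms.

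In Sec. 2 we reduce piecewise linearity to a condition on the edges of $K$. In Sec. 3 we solve this condition and prove the classification. Sec. 4 deals with path tracking. Sec. 5 applies the results to common objectives. In Sec. 6 we consider piecewise smooth objectives, changes of variables, and a fixed prior.

## 2 Piecewise Linear Paths: Basic Properties

### 2.1 Notation

Unless stated otherwise, $\phi$ is three times continuously differentiable and its Hessian $H(p)$ is positive definite on $\Omega$. Linear equality constraints, such as that of the simplex, are absorbed by choosing coordinates on the affine hull. We write $e_j$ for the unit vectors, $\partial_v$ for the derivative in direction $v$, and $\partial_j$ for $\partial_{e_j}$.

Let $V=H^{-1}$, and let $T$ be the third derivative of $\phi$, a symmetric trilinear form. Since $\partial_vV=-V(\partial_vH)V$, we have

$$
a\cdot(\partial_vV)\,b=-T(v,Va,Vb). \tag{3}
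$$

The path is defined at those $\lambda$ for which the minimum in (1) is attained. We call it *piecewise linear* if its graph is contained in finitely many lines. For a continuous path on an interval this is the usual notion. We say that $(\phi,K)$ *has linear paths* if the path is piecewise linear for all $u,q\in\Omega$.

For a face $F$ of $K$, let $N_F$ be its outer normal cone. A point $p\in\Omega$ in the relative interior of $q+\lambda F$ solves (1) if and only if

$$
\nabla\phi(u)-\nabla\phi(p)\in N_F. \tag{4}
$$

### 2.2 Flat Directions

We call $v\neq0$ a *flat direction* if every nonempty level set of $\partial_v\phi$ is the intersection of $\Omega$ with a hyperplane. For instance, $e_i-e_j$ is flat for $\sum_k p_k\log p_k$, since the derivative in this direction is $\log(p_i/p_j)$.

**Lemma 1.** *A direction $v$ is flat if and only if*

$$
a\cdot(\partial_vV)\,a=0\quad\text{on }\Omega,\text{ for all }a\perp v. \tag{5}
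$$

*In this case, for all $p,u\in\Omega$,*

$$
\operatorname{sign}\big(\partial_v\phi(p)-\partial_v\phi(u)\big)=\operatorname{sign}\big(v\cdot H(u)(p-u)\big). \tag{6}
$$

**Proof.** The function $\partial_v\phi$ has the nonzero gradient $Hv$, so its level sets are $C^2$ hypersurfaces. Their tangent vectors are the vectors $Va$ with $a\perp v$. By (3), condition (5) says that their second fundamental forms vanish. This clearly holds if $v$ is flat.

Conversely, assume (5). Each connected component of a level set is an open subset of a hyperplane $\Pi$ and is closed in $\Omega$. It therefore equals $\Pi\cap\Omega$. Suppose $\partial_v\phi$ takes the same value at two points. By Rolle's theorem, the segment joining them is tangent to one of these components, and hence lies in it. Thus level sets are connected and $v$ is flat.

The two functions in (6) vanish on the same hyperplane and have the same gradient at $u$. They therefore have the same sign on each side of it. ∎

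### 2.3 General Characterization

We compare (1) with its quadratic approximation at the prior,

$$
\min_{p}\ \tfrac12(p-u)\cdot H(u)(p-u)\qquad\text{s.t.}\quad p-q\in\lambda K. \tag{7}
$$

**Theorem 2.** *The following are equivalent.*

*(a) The pair $(\phi,K)$ has linear paths.*

*(b) Every edge direction of $K$ is flat.*

*(c) For all $u,q\in\Omega$ and $\lambda>0$, a point of $\Omega$ solves (1) if and only if it solves (7).*

**Proof.** *(b) implies (c).* At any point of a polytope, the cone of feasible directions is generated by edge directions. A feasible point is optimal exactly when the objective has a nonnegative derivative along each generator. By (6), these derivatives have the same signs in (1) and (7).

*(c) implies (a).* If the solution of (7) lies in the relative interior of $q+\lambda F$, it minimizes the quadratic over the affine hull of that face. This minimizer is affine in $\lambda$, and there are finitely many faces.

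*(a) implies (b).* We first pass a path through a given point $p\in\Omega$ with a given proper face $F$ active. Choose $x$ and $c_0$ in the relative interiors of $F$ and $N_F$. For small $\lambda_0,\varepsilon>0$, put $q=p-\lambda_0x$, and define $u$ by $\nabla\phi(u)=\nabla\phi(p)+\varepsilon c_0$. This is possible because $\nabla\phi$ is an open map.

Let $L$ be the linear space parallel to $F$. By the implicit function theorem, the system

$$
p(\lambda)\in q+\lambda x+L,\qquad \nabla\phi(p(\lambda))-\nabla\phi(u)\perp L \tag{8}
$$

has a $C^2$ solution near $\lambda_0$ with $p(\lambda_0)=p$. It satisfies (4) near $\lambda_0$, so it is part of the path. By (a), $\ddot p=0$ on a dense set of $\lambda$, and hence throughout. Differentiating the second condition of (8) once shows that $c=H\dot p$ is orthogonal to $L$. Differentiating it again gives $T(v,\dot p,\dot p)=0$ for $v\in L$, that is,

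$$
c\cdot(\partial_vV)\,c=0\qquad(v\in L). \tag{9}
$$

Now fix an edge $E$ with direction $v$. We may assume $d\ge2$, as (5) is otherwise vacuous. Normalize each facet normal $a$ so that $a\cdot x=1$ on the facet. Then $a\cdot\dot p=1$ whenever the facet contains $F$.

First let $F$ be a facet containing $E$, with normal $a$. Then $c$ is a nonzero multiple of $a$, so $\partial_v(a\cdot Va)=0$ on $\Omega$.

Next let $F\supseteq E$ have codimension two, lying in the facets with normals $a$ and $b$. Put $f=a\cdot Va$, $g=b\cdot Vb$ and $w=a\cdot Vb$. From $a\cdot Vc=b\cdot Vc=1$ we obtain

$$
c=\frac{(g-w)\,a+(f-w)\,b}{fg-w^2}.
$$

Since $\partial_vf=\partial_vg=0$, equation (9) becomes $(f-w)(g-w)\,\partial_vw=0$ on $\Omega$. If $\partial_vw\ne0$ at some point, a small step along $v$ would make all three factors nonzero. Hence $\partial_vw=0$.

The quadratic form $\partial_vV(p)$ thus vanishes on the span of every face of $N_E$ of dimension at most two. A pointed polyhedral cone of dimension at least three has at least three facets, whereas a nonzero quadratic form vanishes on at most two hyperplanes. By induction on dimension, the form vanishes on the span of every face of $N_E$. The span of $N_E$ itself is $v^\perp$, which proves (5). ∎

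## 3 Geometry of Piecewise Linear Paths

We now describe the objectives that appear in the classification.

**Entropies.** For $p_1,\dots,p_n>0$, put $s=\sum_jp_j$. An *entropy* is a function $\sum_{j}p_j\log p_j+\chi$, with $\chi$ taken from the following table.

| Family | $\chi$ | $\kappa$ |
|---|---|---|
| Poisson | $0$ | $0$ |
| multinomial | $(1-s)\log(1-s)$, for $s<1$ | $-1$ |
| negative multinomial | $-(1+s)\log(1+s)$ | $1$ |
| negative multinomial–gamma | $-(1+s)\log t$, with one more variable $t>0$ | $1$ |

Inverting the Hessian gives

$$
V=\operatorname{diag}(p)+\kappa\,pp^{\top}. \tag{10}
$$

In the last case, the vector in the second term is $(t,p)$ and the diagonal matrix is $\operatorname{diag}(0,p)$. The multinomial case gives the usual relative entropy on a simplex.

**Exceptional functions.** Consider a function of two variables $x,y$ whose inverse Hessian satisfies

$$
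\begin{gathered}
V=\begin{pmatrix}f&w\\ w&g\end{pmatrix},\qquad w^2-Bw+fg=0,\\
f=\kappa x^2+f_1x+f_0,\qquad g=\kappa y^2+g_1y+g_0,\qquad B=2\kappa xy+g_1x+f_1y+b_0,
\end{gathered} \tag{11}
$$

with constant coefficients. Put $P=B^2-4fg$ and $R=B-2w$. Then $P$ has degree at most two, $R^2=P$, and $R=(fg-w^2)/w\ne0$.

We call the function *exceptional* if the quadratic form $\tilde P(x,y,z)=z^2P(x/z,y/z)$ has rank three. In that case $P$ is irreducible, and $\partial_vP\not\equiv0$ for every $v\neq0$. An example is the conjugate of $\log(1+e^{\theta_1}+e^{\theta_2}+\omega e^{\theta_1+\theta_2})$ with $0<\omega\ne1$, which describes two binary variables with a fixed odds ratio.

**Theorem 3.** *The pair $(\phi,K)$ has linear paths if and only if, after an invertible affine change of variables, the coordinates split into groups $p^{(b)}$ such that*

$$
\phi(p)=\sum_b c_b\,\phi_b(p^{(b)})+\text{an affine function}\quad\text{on }\Omega,\qquad K=\prod_bK_b,
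$$

*where $c_b>0$ and each factor is of one of the following types.*

1. *$\phi_b$ is the squared Euclidean norm and $K_b$ is arbitrary.*
2. *$\phi_b$ is an entropy, and every edge of $K_b$ is parallel to a coordinate axis or to $e_i-e_j$ for some $1\le i<j\le n$.*
3. *The factor has dimension one; or it has dimension two, $\phi_b$ is exceptional, and $K_b$ is an axis-parallel rectangle.*

The change of variables acts on $K$ through its linear part.

To begin the proof, suppose that $(\phi,K)$ has linear paths. The edge directions of $K$ span $\mathbb R^d$, and we take $d$ independent ones as coordinate axes. By Theorem 2 and Lemma 1, $\partial_jV_{kl}=0$ whenever $j\notin\{k,l\}$. Since $\Omega$ is convex, this means that

$$
V_{kl}\ \text{ depends only on }p_k\text{ and }p_l. \tag{12}
$$

Moreover, (3) shows that

$$
S_{jkl}=\sum_iV_{ji}\,\partial_iV_{kl}=-T(Ve_j,Ve_k,Ve_l)\quad\text{is symmetric in }j,k,l. \tag{13}
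$$

We solve (12) and (13), first for two coordinates and then in general.

### 3.1 Pairs of Coordinates

**Lemma 4.** *Let $k\ne l$, and write $x=p_k$, $y=p_l$, $f=V_{kk}$, $g=V_{ll}$ and $w=V_{kl}$. Either $w\equiv0$, or $w$ never vanishes and (11) holds.*

**Proof.** The identities $S_{kkl}=S_{lkk}$ and $S_{lkl}=S_{kll}$ read

$$
fw_x+ww_y=wf',\qquad ww_x+gw_y=wg'.
$$

Solving them, with $\Delta=fg-w^2>0$, gives

$$
w_x=\frac{w\,(gf'-wg')}{\Delta},\qquad w_y=\frac{w\,(fg'-wf')}{\Delta}.
$$

Along any segment, $w$ therefore satisfies a homogeneous linear differential equation with a continuous coefficient. It vanishes everywhere or nowhere. In the second case put $B=w+fg/w$. Then

$$
B_x=-\frac{\Delta}{w^2}\,w_x+\frac{f'g}{w}=g'(y),\qquad B_y=f'(x).
$$

Integrating $dB$ around a small rectangle yields

$$
(x_2-x_1)\big(g'(y_2)-g'(y_1)\big)=(y_2-y_1)\big(f'(x_2)-f'(x_1)\big).
$$

Hence $f'$ and $g'$ are affine with a common slope $2\kappa$, locally and thus globally. Integration gives (11). ∎

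Call distinct coordinates $k,l$ *adjacent* if $V_{kl}\not\equiv0$, and call the connected components of this graph *blocks*. Both $V$ and $H$ are block diagonal, so $\phi$ is a sum of functions of the separate blocks. In a block with at least two coordinates, all the $V_{kk}$ have the same quadratic coefficient $\kappa$.

An adjacent pair is *exceptional* if its form $\tilde P$ has rank three, and *ordinary* otherwise. This distinction and the value of $\kappa$ are unaffected by shifting or rescaling a coordinate. We use this freedom to list the ordinary pairs.

Suppose $\kappa=0$. Each $V_{kk}$ can be normalized to $1$ or to $p_k$, which leaves three cases.

- If $f=g=1$, then $B$ and $w$ are constant.
- If $f=1$ and $g=y$, then $P=(x+b_0)^2-4y$, and the pair is exceptional.
- If $f=x$ and $g=y$, then $P=(x-y)^2+2b_0(x+y)+b_0^2$. The pair is ordinary only if $b_0=0$, and then $w=x$ or $w=y$.

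Suppose $\kappa\ne0$. After shifts, $f=\kappa(x^2-a)$, $g=\kappa(y^2-b)$ and $B=2\kappa(xy+c)$, so that

$$
P=4\kappa^2\big(bx^2+2cxy+ay^2+c^2-ab\big).
$$

The pair is ordinary exactly when $c^2=ab$. Since $P>0$, the numbers $a,b$ are then nonnegative and not both zero. Writing $a=r^2$, $b=r'^2$ and $c=rr'$, we find $w=\kappa(x\mp r)(y\mp r')$. An ordinary pair therefore satisfies

$$
V_{kl}=\kappa\,(p_k-r_{kl})(p_l-r_{lk}), \tag{14}
$$

where $r_{kl}$ is a real root of $V_{kk}$ and $r_{lk}$ is a real root of $V_{ll}$. At most one of these two polynomials has a double root.

The next lemma shows that the exceptional solutions cannot be extended to a third coordinate.

**Lemma 5.** *An exceptional pair is a block by itself.*

**Proof.** Let $\{1,2\}$ be exceptional, with $x=p_1$, $y=p_2$ and $V_{12}=(B-R)/2$. Let $3$ be any other coordinate. By Lemma 4, the off-diagonal entries of $V$ are real analytic. Let $\mathbb F$ be the field generated over the rational functions $\mathbb R(p)$ by $V_{13}$ and $V_{23}$. It is obtained by adjoining square roots of two nonzero polynomials $P_{13}(p_1,p_3)$ and $P_{23}(p_2,p_3)$, where we take the polynomial $1$ for a nonadjacent pair. In particular, $\mathbb F$ is closed under differentiation.

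If $R$ belonged to $\mathbb F$, then $P\,P_{13}^{\,i}P_{23}^{\,j}$ would be a square in $\mathbb R(p)$ for some $i,j\in\{0,1\}$. This is impossible: $P$ is irreducible and involves both $x$ and $y$, so it divides neither of the other two polynomials. Thus $1$ and $R$ are linearly independent over $\mathbb F$.

By (13),

$$
V_{13}\,\partial_1V_{12}+V_{23}\,\partial_2V_{12}
=V_{12}\,\partial_1V_{13}+V_{23}\,\partial_3V_{13}
=V_{12}\,\partial_2V_{23}+V_{13}\,\partial_3V_{23}.
$$

Using $\partial_iR=R\,\partial_iP/(2P)$ and comparing the coefficients of $R$, we get

$$
\frac{V_{13}P_x+V_{23}P_y}{2P}=\partial_1V_{13}=\partial_2V_{23}.
$$

Restrict to a small box and fix $p_3$. The middle expression depends only on $x$ and the last only on $y$, so both equal a constant $\gamma$. Hence $V_{13}=\gamma x+\gamma_1$ and $V_{23}=\gamma y+\gamma_2$, and we have the polynomial identity

$$
(\gamma x+\gamma_1)P_x+(\gamma y+\gamma_2)P_y=2\gamma P.
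$$

By Euler's identity, this says that $\gamma_1\tilde P_x+\gamma_2\tilde P_y-\gamma\tilde P_z=0$. Since $\tilde P$ has rank three, $\gamma=\gamma_1=\gamma_2=0$. So $V_{13}$ and $V_{23}$ vanish somewhere, and by Lemma 4 they vanish everywhere. ∎

### 3.2 The Structure of a Block

**Lemma 6.** *Consider a block with at least two coordinates and no exceptional pair. Up to an affine change of its variables, a positive factor and an affine summand, its function is the squared norm or an entropy.*

**Proof.** If $\kappa=0$ and some $V_{kk}$ is constant, the list of ordinary pairs and the connectedness of the block show that $V$ is constant on it. The function is then quadratic. We exclude this case and proceed in three steps.

*Step 1: a normal form.* We claim that, after shifting and rescaling the coordinates,

$$
V=W+\kappa\,pp^\top,\qquad W_{kk}=p_k,\qquad W_{kl}\in\{0,p_k,p_l\}, \tag{15}
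$$

except that there may be one *special* coordinate whose row and column of $W$ are zero. For $\kappa=0$ this follows from the list of ordinary pairs.

Let $\kappa\ne0$. Suppose that distinct coordinates $j,l$ are adjacent to $k$ but not to each other. Then $S_{kjl}=0$, while (14) gives $S_{ljk}=\kappa V_{kl}(p_j-r_{jk})\not\equiv0$. This contradicts (13). Hence all pairs in the block are adjacent, and at most one $V_{kk}$ has a double root.

Write $[kl]=p_k-r_{kl}$. For distinct $j,k,l$, equation (14) gives

$$
0=S_{jkl}-S_{kjl}=\kappa^2\big([lk]-[lj]\big)\big([jk][kj]-[jl][kl]\big).
$$

This is an identity of polynomials, so

$$
r_{lk}\ne r_{lj}\quad\Longrightarrow\quad r_{kl}=r_{kj}. \tag{16}
$$

Fix a reference coordinate $j$, taking the one with a double root if there is one. Shift $p_j$ so that $0$ is a root of $V_{jj}$, and shift every other $p_k$ so that $r_{kj}=0$. Rescale each coordinate with two distinct roots so that its second root is $-1/\kappa$.

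For every pair $k,l$, at least one of $r_{kl},r_{lk}$ is now zero. This holds by construction if the pair contains $j$, and by (16) otherwise. Expanding (14) gives (15), with $j$ special exactly when it has a double root.

*Step 2: a forest.* The entries of $W$ are linear forms, so

$$
S_{jkl}=S'_{jkl}+\kappa\,(p_jW_{kl}+p_kW_{jl}+p_lW_{jk})+2\kappa^2p_jp_kp_l,
\qquad S'_{jkl}=\sum_iW_{ji}\,\partial_iW_{kl}.
$$

Thus $S'$ is symmetric as well. On the nonspecial coordinates, write $k\preceq l$ if $W_{kl}=p_k$. This relation is reflexive and antisymmetric. We have $S'_{jkl}=W_{jk}$ if $k\preceq l$, and $S'_{jkl}=0$ if $k,l$ are incomparable.

If $j\preceq k\preceq l$, then $W_{lj}=S'_{ljk}=S'_{jkl}=p_j$, so $j\preceq l$. If $k\preceq j$ and $k\preceq l$, then $S'_{kjl}=S'_{jkl}=p_k\not\equiv0$, so $j,l$ are comparable. Therefore $\preceq$ is the descendant order of a rooted forest.

Define new coordinates $y_1,\dots,y_n$ by the triangular system

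$$
p_k=\sum_{i\preceq k}y_i. \tag{17}
$$

Then $W_{kl}$ is the sum of $y_i$ over all $i$ with $i\preceq k$ and $i\preceq l$. In the new coordinates, $V$ consequently has the form (10), with the special coordinate, if any, in the role of $t$.

*Step 3: integration.* Put $s=\sum_iy_i$ and ignore affine summands. If $\kappa=0$, then $y_i>0$ and the function is $\sum_iy_i\log y_i$.

If there is a special coordinate, positive definiteness forces $\kappa>0$ and $t\ne0$, and we may take $t>0$. The Schur complement of the entry $\kappa t^2$ is $\operatorname{diag}(y)$, so $y_i>0$. Inverting $V$ shows that the function is

$$
\sum_iy_i\log y_i-(1/\kappa+s)\log t.
$$

In the remaining case put $y_0=-1/\kappa-s$. Since $\det V=(1+\kappa s)\prod_{i\ge1}y_i$, none of $y_0,\dots,y_n$ vanishes on $\Omega$. Inverting $V$ shows that the function is

$$
\sum_{i=0}^ny_i\log|y_i|\qquad\text{on the hyperplane }\ \sum_{i=0}^ny_i=-1/\kappa.
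$$

Its second derivative along $e_i-e_j$ is $1/y_i+1/y_j$, so at most one $y_i$ is negative. Relabel the $n+1$ variables so that $y_1,\dots,y_n>0$, and let $s$ again denote their sum. Then $\det V>0$ gives $1+\kappa s>0$, and the function is

$$
\sum_{i=1}^ny_i\log y_i-\frac1\kappa(1+\kappa s)\log(1+\kappa s).
$$

When $\kappa\neq0$, passing to the variables $|\kappa|y_i$ turns these functions into positive multiples of those in the table. ∎

### 3.3 The Admissible Polytopes

The squared norm and the Poisson entropy are sums of univariate functions. By Lemmas 5 and 6, after an affine change of variables $\phi$ is therefore a sum of functions of disjoint groups of variables, which we call *atoms*. Up to a positive factor and an affine summand, each atom is univariate, exceptional, or an entropy with $\kappa\neq0$.

If a univariate atom has an affine $V$, we normalize its variable so that $V=1$ or $V=p$. We call these atoms *quadratic* and *Poisson* respectively. It remains to find all the flat directions.

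**Lemma 7.**

*(i) The flat directions of an entropy are the coordinate axes and the multiples of $e_i-e_j$, for $1\le i<j\le n$.*

*(ii) The flat directions of an exceptional function are its two coordinate axes.*

*(iii) A flat direction of $\phi$ with nonzero components in several atoms either involves only quadratic atoms, or is a multiple of $e_i-e_j$ for two Poisson atoms.*

**Proof.** (i) By (10), condition (5) says that $\sum_{i=1}^nv_ia_i^2=0$ for all $a\perp v$. The listed directions satisfy it. Conversely, the choice $a=v_je_i-v_ie_j$ gives $v_iv_j(v_i+v_j)=0$. Any two nonzero numbers among $v_1,\dots,v_n$ are thus opposite, and there are at most two. If $v$ has a nonzero $t$ component, then $a_1,\dots,a_n$ are unconstrained, so $v_1=\dots=v_n=0$.

(ii) We have $a\cdot Va=a_1^2f+a_2^2g+a_1a_2(B-R)$. The derivative $\partial_vR=\partial_vP/(2R)$ is not a rational function. Hence (5) forces $a_1a_2=0$ for $a\perp v$, so $v$ is a coordinate axis. Both axes satisfy (5).

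(iii) By (5), at each point $\partial_vV=vz^\top+zv^\top$ for some vector $z$. Let $b,c$ be two atoms with nonzero components $v_b,v_c$. The corresponding off-diagonal block of $V$ is zero, so $v_bz_c^\top+z_bv_c^\top=0$. It follows that

$$
z_b=\tau_bv_b,\qquad z_c=\tau_cv_c,\qquad\tau_b+\tau_c=0.
$$

The diagonal block gives $\partial_{v_b}V_b=2\tau_bv_bv_b^\top$. Thus $\tau_b$ depends only on the variables of $b$, and likewise for $c$. Both are therefore constant, and so is $\partial_{v_b}V_b$.

By (10), this is impossible for an entropy with $\kappa\ne0$. It is impossible for an exceptional atom because $\partial_vR$ is not rational. So every atom involved is univariate. It is quadratic if $\tau_b=0$ and Poisson otherwise.

Since $\tau_b+\tau_c=0$ for all pairs involved, either all these atoms are quadratic, or there are exactly two and both are Poisson. In the latter case $v_b=2\tau_bv_b^2$ and $v_c=2\tau_cv_c^2$, whence $v_b=-v_c$. ∎

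**Proof of Theorem 3.** Suppose that $(\phi,K)$ has linear paths. Collect all quadratic atoms into one group and all Poisson atoms into another, and let each remaining atom form its own group. By Theorem 2 and Lemma 7, each edge direction of $K$ is supported in a single group and is of the kind allowed for that group.

To see that $K$ is a product, write a linear functional as $\ell=\sum_b\ell_b$ according to the groups. Let $x$ be a vertex that maximizes $\ell$. Along any edge leaving $x$, at most one $\ell_b$ changes, and it cannot increase. Hence $x$ maximizes every $\ell_b$, and $\max_K\ell=\sum_b\max_K\ell_b$. So $K$ has the same support function as the product of its projections, and equals that product.

Conversely, for each listed factor all the allowed edge directions are flat. This is immediate for the squared norm and in dimension one, and is Lemma 7 otherwise. Every edge of a product is parallel to an edge of one factor, so Theorem 2 applies. ∎

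## 4 Path Tracking

Theorem 2 shows that a tracking algorithm for quadratic objectives serves for every problem in the classification. Let $K$ be the cube, and let $\beta(\lambda)$ be the Lasso path

$$
\beta(\lambda)=\arg\min_\beta\ \tfrac12\,\beta\cdot V(u)\beta-(q-u)\cdot\beta+\lambda\|\beta\|_1 .
$$

This is the dual of (7), and it can be computed by the homotopy of Osborne et al. (2000) or Efron et al. (2004). Wherever the path is defined, the solutions of (1) and (2) are exactly

$$
p(\lambda)=u+V(u)\beta(\lambda),\qquad \alpha(\lambda)=\nabla\phi(p(\lambda))-\nabla\phi(u).
$$

By (6), $\alpha(\lambda)$ and $\beta(\lambda)$ have the same support and signs.

As an example, take the negative multinomial entropy with the cube. Put $\nu=1/\lambda$, $U=\sum_ju_j$, $Q=\sum_jq_j$ and $\mu=\nu(1+s)/(1+U)$. Since $\partial_j\phi=\log(p_j/(1+s))$, condition (4) becomes

$$
p_j=q_j+\frac1\nu\operatorname{cap}(\mu u_j-\nu q_j),\qquad
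\sum_j\operatorname{cap}(\mu u_j-\nu q_j)=\mu(1+U)-\nu(1+Q),
$$

where $\operatorname{cap}$ truncates its argument to $[-1,1]$. This is the planar equation of Dubiner et al. (2013), with a linear right-hand side in place of zero.

## 5 Application to Common Objectives

**Losses with an $\ell_1$ penalty.** When $K$ is the cube, the coordinates of Sec. 3.1 are the original ones, and the blocks are the separable parts of the loss $\psi$. In a block of at least three coordinates that is not quadratic, (17) shows that the constraints act on subtree sums. The subtrees form a laminar family $\mathcal A$, meaning that any two are nested or disjoint. The relabeling in Step 3 only requires complementing the sets that contain the new index $0$, and this preserves laminarity.

Taking conjugates, the loss of such a block is one of

$$
Z,\qquad\log(1+Z),\qquad-\log(1-Z),\qquad-\log(-\theta_t-Z),
\qquad\text{where }\ Z=\sum_{i=1}^n\exp\Big(\sum_{A\in\mathcal A:\ i\in A}\theta_A\Big).
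$$

Here $\theta_t$ is dual to $t$. The description holds up to shifts and rescalings of the coordinates, a positive factor and an affine summand. Thus, in three or more coupled variables, the only alternative to least squares is an entropy with hierarchical features.

**Penalties for the relative entropy.** By Lemma 7, the flat directions of the relative entropy on the simplex are the differences of two unit vectors. The polytopes with only such edge directions are exactly the base polytopes of submodular functions (see Fujishige, 2005). Hence the relative entropy has linear paths if and only if the polyhedral penalty is the Lovász extension of a submodular function.

**Separable objectives on the simplex.** This is the general setting of Dubiner et al. (2013).

**Corollary 8.** *Let $\phi=\sum_{j=1}^n\phi_j(p_j)$ on the open simplex, where $n\ge3$ and each $\phi_j$ is $C^3$ with $\phi_j''>0$ on $(0,1)$. Under max-norm constraints, $\phi$ has linear paths if and only if $1/\phi_j''(x)=cx+b_j$, with $c$ independent of $j$.*

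**Proof.** The polytope is $\{x\in[-1,1]^n:\sum_jx_j=0\}$, whose edge directions are all the $e_i-e_j$. By Lemma 1 and (3), this direction is flat exactly when $\phi_i''z_i=\phi_j''z_j$ implies $\phi_i'''z_i^2=\phi_j'''z_j^2$. Equivalently, $(1/\phi_i'')'(p_i)=(1/\phi_j'')'(p_j)$. Since $n\ge3$, the pair $(p_i,p_j)$ ranges over an open triangle, so both sides must equal one constant. ∎

The case $c=0$ is a weighted square loss, and $c\ne0$ is the relative entropy in affinely transformed variables. The Itakura–Saito divergence has $1/\phi_j''=x^2$ and is excluded.

**Logistic regression.** Let $\psi(\theta)=\sum_i\log(1+e^{x_i\cdot\theta})$, where the design matrix with rows $x_i$ has full column rank. Let $\phi$ be its conjugate, so that $V=\nabla^2\psi(\theta)$ at $p=\nabla\psi(\theta)$.

**Corollary 9.** *With the $\ell_1$ penalty, this problem has linear paths only if $\psi$ is a sum of univariate functions of the coordinates.*

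**Proof.** Suppose that $k,l$ are adjacent. Let $\sigma$ be the logistic function, fix $\theta$, and put

$$
h(z)=\partial_k\psi(\theta+ze_k)=\sum_ix_{ik}\,\sigma(x_i\cdot\theta+x_{ik}z).
$$

By Lemma 4, $h$ is a bounded increasing solution of $h'=f(h)$ with $\deg f\le2$. It is therefore a single shifted and scaled logistic curve, whose complex poles lie on one vertical line.

Each term with $x_{ik}\ne0$ has poles of residue $1$ on the line $\operatorname{Re}z=-x_i\cdot\theta/x_{ik}$, and these poles cannot cancel. As $\theta$ is arbitrary, all rows with $x_{ik}\ne0$ are proportional. The same holds for $l$. Adjacency requires some row to be nonzero in both columns, so the two columns are proportional. This contradicts the rank assumption. ∎

## 6 Extensions

We end by examining three hypotheses of the classification: smoothness, the use of the coordinates $p$, and the freedom to vary the prior.

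**Piecewise smooth objectives.** Let $\phi$ be strictly convex and $C^1$. Suppose that $\Omega$ is covered by the closures of finitely many open convex cells $\Omega_i\subseteq\Omega$, on each of which the assumptions of Sec. 2.1 hold. This includes strictly convex, differentiable objectives that are quadratic on polyhedral cells.

**Proposition 10.** *The pair $(\phi,K)$ has linear paths if and only if its restriction to every cell is as in Theorem 3.*

**Proof.** A path of a restriction is part of a path of $\phi$, which gives necessity.

Conversely, let $v$ be an edge direction. It is flat on $\Omega_i$, so $\partial_v\phi$ is monotone along every segment in $\Omega_i$. By continuity the same holds in $C_i=\overline{\Omega_i}\cap\Omega$, and its level sets in $C_i$ are convex.

For a face $F$, consider the pairs $(\lambda,p)$ with $p\in C_i\cap(q+\lambda F)$ and $\partial_v\phi(p)=\partial_v\phi(u)$ for all edge directions $v$ of $F$. They form a convex set. By strict convexity it has at most one point for each $\lambda$, so it lies on a line. Finitely many such sets cover the graph of the path. ∎

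**Changes of variables.** The maximum entropy path is curved in $\alpha$ and polygonal in $p$. One might hope that other objectives become polygonal in some third system of coordinates. This does not happen for the weighted constraints $|p_j-q_j|\le\lambda\delta_j$, with $\delta_j>0$.

**Proposition 11.** *Let $\Phi:\Omega\to\mathbb R^N$ be a $C^1$ map with injective differential. Suppose that for all $u,q,\delta$, the image of the path under $\Phi$ lies in finitely many lines. Then all these paths are already piecewise linear.*

**Proof.** A regular $C^1$ arc contained in finitely many lines is straight. Hence $\Phi$ maps each arc (8) to a straight arc. When $F$ is a vertex of the box, that arc is a segment with direction $(\pm\delta_1,\dots,\pm\delta_d)$ through an arbitrary point. These directions are dense, so by continuity $\Phi$ maps every segment into a line.

Now take any arc (8) and its tangent line at a point $p$. Their images are straight and have the same tangent at $\Phi(p)$. Since $\Phi$ is injective near $p$, the arc locally coincides with its tangent line. An active coordinate is a nonconstant affine function of $\lambda$, so $\ddot p=0$. This is all that was used to prove that (a) implies (b) in Theorem 2. ∎

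In particular, no change of variables straightens all the weighted $\ell_1$ paths of a nonseparable logistic regression.

**A fixed prior.** If only one prior is considered, the reduction to the Lasso survives. Assume that $\nabla\phi(\Omega)$ is convex, as it is for functions of Legendre type (Rockafellar, 1970, Theorem 26.5).

**Proposition 12.** *Fix $u$. The weighted paths are piecewise linear for all $q,\delta$ if and only if each set $M_j=\{p:\partial_j\phi(p)=\partial_j\phi(u)\}$ is a hyperplane section of $\Omega$. In that case (1) and (7) have the same solutions in $\Omega$.*

**Proof.** If the $M_j$ are hyperplane sections, (6) holds for this $u$ and all coordinate axes. The first two parts of the proof of Theorem 2 then apply.

Conversely, $\nabla\phi$ maps $M_j$ homeomorphically onto a hyperplane section of an open convex set. So $M_j$ is connected, and its points outside the other $M_k$ are dense in it. Through each such point passes an arc (8), for an edge parallel to $e_j$. This arc lies in $M_j$ and has $\dot p_k=\pm\delta_k$ for $k\ne j$. As $\delta$ varies, these straight arcs cover an open set of tangent directions. The second fundamental form of $M_j$ therefore vanishes, and we conclude as in Lemma 1. ∎

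No finite list can describe this weaker property, since it is preserved by any sufficiently small smooth perturbation of $\phi$ with compact support away from the $M_j$. Allowing the prior to vary is thus essential to Theorem 3.
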